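# Counting Voxel Clusters in Multitask Regression: Sharp Thresholds for Penalties Near GrOWL

Claude

*Autonomous unpublished manuscript*

***Abstract*—With one task and $n$ items, regression with the *Ordered Weighted* $\ell_1$ (OWL) norm has a solution with at most $n$ distinct nonzero magnitudes, however many voxels are measured. We ask what replaces this bound in Network RSA, where a similarity matrix of rank $r\ge2$ gives $r$ tasks that are defined only up to rotation. For the *Group OWL* (GrOWL) penalty there is no such bound. We therefore consider all norms that have the symmetries of GrOWL and lie within a factor $D$ of it, and determine the order of the smallest worst-case number of voxel clusters among them. When the number of voxels is large, this order is $n^r$, $n^{r-1}$ or $n$, and it changes at two explicit values of $D$. For linearly decaying weights these values are $4/3$ and $2$. For the SLOPE weights the order is $n^r$ for every $D>1$. Without rotation invariance, order $n$ is attainable for every $D>1$.**

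## I. Introduction

Network Representational Similarity Analysis (Network RSA), introduced by Oswal *et al.* [1], explains the similarities among $n$ items by the activity of $p$ voxels. The similarity matrix is factored as $S=YY^T$ with $Y\in\mathbb R^{n\times r}$, and the activations are collected in $X\in\mathbb R^{n\times p}$. One solves

$$\min_{B\in\mathbb R^{p\times r}}\ \|Y-XB\|_F^2+N(B) \tag{1}$$

and reports the network $W=BB^T$. The penalty proposed in [1] is GrOWL, which applies the OWL norm [2], [3], [4] to the lengths of the rows of $B$. Its purpose is to gather correlated voxels into clusters.

Two voxels have the same row of $W$ exactly when they have the same row of $B$. We call a maximal set of such voxels a *cluster*, so that the number of clusters is the number of distinct nodes in the network. How many clusters can there be?

For one task the answer does not depend on $p$. A unique OWL solution has at most $n$ distinct nonzero magnitudes [5], [6]. For several tasks, the group lasso has a solution with at most $nr$ nonzero rows; see [7] for bounds of this kind. One might expect that GrOWL, or a slight modification of it, also needs only about $nr$ clusters.

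We show that this expectation fails, because of a symmetry of Network RSA. The matrices $Y$ and $YQ$, for orthogonal $Q$, give the same $S$. A penalty that treats them alike satisfies $N(BQ)=N(B)$, or equivalently is a function of $W$. Our results are summarized as follows (see Section III for precise statements). GrOWL can give $p$ clusters with two items. An arbitrarily small change of the penalty that preserves its symmetries reduces this to order $n^r$. For the standard weights, no norm with these symmetries does better until its distance from GrOWL reaches an explicit threshold. There the exponent falls to $r-1$, and at a second threshold it falls to $1$.

The closest earlier results are the linear bounds in [5], [6], [7]. General representer theorems [8] express a solution through few extreme points of the unit ball, but do not bound its number of distinct rows. Bredies *et al.* [9] show that rotation-invariant vectorial total variation has extreme points with more than two values. The number of distinct rows is imposed as a nonconvex constraint in [10], and GrOWL is followed by a separate clustering step to tie neural network weights in [11]. Symmetry is also known to increase the size of extended formulations [12]. We know of no earlier superlinear lower bound on the number of clusters that holds for all symmetric norms near a given one.

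## II. Counting Clusters via Interpolation

We regard the rows $\beta_1,\dots,\beta_p$ of $B$ as vectors in $\mathbb R^r$, with Euclidean norm $\|\cdot\|$, and write $\#B$ for the number of distinct rows. Identifying opposite rows would change this count by at most a factor of two. Throughout, $r\ge2$.

Let $w_1\ge\dots\ge w_p\ge0$ with $w_1>0$, and put $\sigma_k=w_1+\dots+w_k$. Then $\sigma_k$ is nondecreasing and $\sigma_k/k$ is nonincreasing. The OWL and GrOWL norms are

$$\Omega_w(b)=\sum_{i=1}^p w_i|b|_{[i]},\qquad G(B)=\Omega_w(\|\beta_1\|,\dots,\|\beta_p\|),$$

where $|b|_{[i]}$ is the $i$-th largest magnitude in $b$. A norm $N$ is *invariant* if $N(\Pi BQ)=N(B)$ for all signed permutation matrices $\Pi$ and orthogonal matrices $Q$. GrOWL and the group lasso are invariant.

Define $\kappa_n(N)$ as the least $M$ such that, for all $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times r}$, some minimizer of (1) has at most $M$ clusters. The first lemma removes the loss function from this definition. It also shows that rescaling $N$ has no effect.

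**Lemma II.1.** *We have $\kappa_n(N)\le M$ if and only if, for all $X\in\mathbb R^{n\times p}$ and all $B$, there is $B'$ with*

$$XB'=XB,\qquad N(B')\le N(B),\qquad \#B'\le M. \tag{2}$$

*If $\kappa_n(N)>M$, then on a nonempty open set of data $(X,Y)$ every minimizer of (1) has more than $M$ clusters.*

*Proof.* Applying (2) to a minimizer gives one implication. Conversely, take $Y=tXB$ with $t>0$, and let $tB_t$ be a minimizer with at most $M$ clusters. Comparison with $tB$ gives $t\|XB-XB_t\|_F^2+N(B_t)\le N(B)$. The set $\{\#B\le M\}$ is closed, so any limit point of $B_t$ as $t\to\infty$ satisfies (2).

Minimizers are locally bounded in $(X,Y)$, and limits of minimizers are minimizers. Hence the data that admit a minimizer with at most $M$ clusters form a closed set. □

The lemma shows that GrOWL has no nontrivial bound.

**Proposition II.1.** *If $n\ge2$ and $w_1>w_p$, then $\kappa_n(G)=p$.*

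*Proof.* Let $B$ have distinct unit rows supported on the first two coordinates, and let the rows of $X$ include the first two columns of $B$. If $XB'=XB$ and $G(B')\le G(B)$, then

$$\sigma_p\ge G(B')\ge\frac{\sigma_p}{p}\sum_j\|\beta'_j\|\ge\frac{\sigma_p}{p}\sum_j\beta_j\cdot\beta'_j=\sigma_p .$$

The second step is Chebyshev's sum inequality. Since $w_1>w_p$, equality there forces all $\|\beta'_j\|$ to agree. Equality in the third step then gives $B'=B$. □

## III. Penalties Near GrOWL

For $D>1$, define

$$K_D(n,p)=\min\{\kappa_n(N):\ N\text{ is an invariant norm and }G\le N\le DG\}.$$

A minimizer of (1) for any such $N$ minimizes the GrOWL objective up to the factor $D$. In this section we determine the order of $K_D$. The arguments are outlined here and carried out in the Appendices.

### A. Weight profiles and thresholds

Consider one weight vector for each $p$. We say that these weights have *profile* $\Phi$ if, as $p\to\infty$,

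$$\frac{\sigma_{\lceil tp\rceil}}{\sigma_p}\to\Phi(t)\quad(0<t\le1),$$

$$\frac{w_1}{\sigma_p}\to\Phi(0):=\lim_{t\downarrow0}\Phi(t),\qquad \frac{pw_1}{\sigma_p}\to\Lambda:=\lim_{t\downarrow0}\frac{\Phi(t)}t\in[1,\infty].$$

The last two conditions say that the largest weight is consistent with the profile. With the conventions $1/\infty=0$ and $1/0=\infty$, set

$$D_1=\frac1{\Phi(1/\Lambda)},\qquad D_2=\Lambda .$$

Since $t\le\Phi(t)\le1$, we have $1\le D_1\le D_2$. Our main result identifies these numbers as the points where the growth rate changes.

**Theorem III.1 (Three exponents).** *Fix $r\ge2$, weights with profile $\Phi$, and $D>1$ with $D\notin\{D_1,D_2\}$. Let*

$$d=\begin{cases} r, & D<D_1,\\ r-1, & D_1<D<D_2,\\ 1, & D>D_2.\end{cases}$$

*There is $C=C(r,D,\Phi)$ such that, for every $n\ge2r$ and all sufficiently large $p$,*

$$(n-2r+1)^d\ \le\ K_D(n,p)\ \le\ Cn^d .$$

### B. Atomic penalties

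Fix an integer $q\ge1$. An *atom of size $k$* is a matrix $A/\sigma_k$, where $A$ has exactly $k\ge1$ nonzero rows, and these rows are unit vectors lying on at most $q$ lines through the origin. Let $H_q$ be the norm whose unit ball is the convex hull of all atoms. It is invariant.

This is an atomic norm in the sense of [13], modeled on the atomic form of OWL in [14]. The case $q=1$ is a factorization norm of the kind studied in [15].

**Theorem III.2 (Upper bounds).**

1. *For each $D>1$ there is $q=q(r,D)$ such that $G\le H_q\le DG$ for all $p$ and $w$. For every $q$, $H_q(bu^T)=\Omega_w(b)\|u\|$.*
2. *For all $p$ and $w$, $\kappa_n(H_q)\le\big(e\,q(q+2)\,n\big)^r$.*
3. *If all nonzero weights are equal, then $\kappa_n(H_q)\le C(q,r)\,n^{r-1}$.*

*Proof sketch.* Some solution combines at most $nr$ atoms. A dual solution assigns to each voxel a point of $\mathbb R^r$, and each of these atoms is determined by the position of that point relative to boundedly many hyperplanes. The number of clusters is therefore at most the number of cells in a hyperplane arrangement. In part 3 the hyperplanes can be taken through the origin.

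### C. A lower bound for all invariant norms

The next theorem shows that no other construction improves these exponents.

**Theorem III.3 (Lower bounds).** *Let the weights have profile $\Phi$, and let $n\ge2r$. Suppose that $d=r$ and $1\le D<D_1$, or that $d=r-1$ and $1\le D<D_2$. For all sufficiently large $p$, every invariant norm with $G\le N\le DG$ satisfies $\kappa_n(N)\ge(n-2r+1)^d$.*

*Proof sketch.* Index the voxels by small pieces of the unit ball of $\mathbb R^r$, and maximize the correlation between $B$ and position subject to $N(B)\le1$. Permutation invariance forces a maximizer with few clusters to approach the gradient of a convex piecewise affine function. This link between rearrangement invariance and optimal transport is familiar from multivariate risk measures [16], [17].

When $D<D_2$ the limiting function must bend along a hyperplane. When $D<D_1$ it must do so along a hyperplane that misses the origin. Rotated copies of the maximizer are asymptotically optimal, and so is their normalized sum. We arrange the copies so that their hyperplanes form a grid. Then $n$ items suffice to force every hyperplane of the grid to appear in the limit of any replacement (2).

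### D. Dropping rotation invariance

Let $P$ be an origin-symmetric polytope with nonempty interior, whose $2q$ vertices are unit vectors. Let $\|\cdot\|_P$ be the norm with unit ball $P$, and put

$$G_P(B)=\Omega_w(\|\beta_1\|_P,\dots,\|\beta_p\|_P).$$

For a suitable $q=q(r,D)$ we can choose $P$ to contain the ball of radius $1/D$. Then $G\le G_P\le DG$. This norm is invariant under signed permutations of the voxels, but not under all rotations of the tasks.

**Theorem III.4 (Fixed axes).** *For all $p$ and $w$, $\kappa_n(G_P)\le(2q+1)(nr+1)$.*

*Proof sketch.* First reduce the number of distinct values of $\|\beta_j\|_P$. Then move all but $nr$ rows to vertices of the corresponding multiples of $P$.

Thus the superlinear growth in Theorem III.1 is the cost of requiring the penalty to be a function of the network $W$.

## IV. Network RSA: Standard Weights

The table lists the thresholds for the two weight sequences of [1] and for the SLOPE weights of [4]. For GrOWL-II we assume $\lambda_2/(p\lambda_1)\to\alpha\in(0,\infty)$. For SLOPE, $\omega(t)$ is the standard normal quantile of level $1-\nu t/2$, with $\nu\in(0,1)$ fixed.

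| Weights | $\Phi(t)$ | $D_1$ | $D_2$ |
|---|---|---|---|
| Group lasso: $w_i=\lambda$ | $t$ | $1$ | $1$ |
| GrOWL-I: $w_i=\lambda(p-i)$ | $2t-t^2$ | $4/3$ | $2$ |
| GrOWL-II: $w_1=\lambda_1+\lambda_2$, $w_i=\lambda_1$ for $i>1$ | $(\alpha+t)/(\alpha+1)$ | $1+1/\alpha$ | $\infty$ |
| SLOPE: $w_i=\omega(i/p)$ | $\int_0^t\omega\big/\int_0^1\omega$ | $\infty$ | $\infty$ |

The fMRI analysis in [1] uses $r=3$. For GrOWL-I the best guarantee is then cubic in the number of items for $1<D<4/3$, quadratic for $4/3<D<2$, and linear for $D>2$.

When $D_1$ is large, the lower bound covers every invariant way of extending OWL to several tasks.

**Corollary IV.1 (All extensions of OWL).** *Suppose that $D_1>r^2$, as holds for SLOPE and for GrOWL-II with $\alpha<1/(r^2-1)$. For $n\ge2r$ and all sufficiently large $p$, every invariant norm with $N(bu^T)=\Omega_w(b)\|u\|$ for all $b,u$ has $\kappa_n(N)\ge(n-2r+1)^r$. The norm $H_1$ is such an extension, and $\kappa_n(H_1)\le(3en)^r$.*

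*Proof.* Let $e_1,\dots,e_r$ be the standard basis. The matrix $Be_ie_i^T$ is the midpoint of $B$ and $B(2e_ie_i^T-I)$, so $\Omega_w(Be_i)\le N(B)$. Both $N(B)$ and $G(B)$ therefore lie between $\max_i\Omega_w(Be_i)$ and $\sum_i\Omega_w(Be_i)$. Hence $G\le rN\le r^2G$, and Theorems III.2 and III.3 apply. □

## V. Conclusion

The linear bound on the number of OWL clusters does not extend to Network RSA. Among invariant norms near GrOWL, the best possible exponent is $r$, $r-1$ or $1$, with thresholds determined by the weight profile.

The lower bounds concern worst-case data, although they hold on open sets. Their proof uses compactness and gives no explicit value for the required number of voxels. We have not determined the behavior at $D=D_1$ or $D=D_2$, or the typical number of clusters for random designs. We also make no claim that $H_q$ is as cheap to compute as GrOWL.

## Appendix A: Upper bounds on the number of clusters

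We use two classical counts [18, Ch. 6], [19]. An arrangement of $L$ hyperplanes in $\mathbb R^r$ has at most $\sum_{i=0}^r\binom Li$ open cells, which is at most $(eL/r)^r$ for $L\ge r$. If all the hyperplanes contain the origin, it has at most $2\sum_{i=0}^{r-1}\binom{L-1}i$ open cells.

Call $Z\in\mathbb R^{p\times r}$ *feasible* if its Frobenius inner product with every atom is at most $1$. An atom is *active* for $Z$ if equality holds. The first lemma is the usual representer argument [8].

**Lemma A.1.** *If $XB\ne0$, there are a feasible $Z=X^T\Theta\ne0$ and a nonnegative combination $B'$ of at most $nr$ active atoms with $XB'=XB$ and $H_q(B')\le H_q(B)$. The atoms may be taken from any subfamily that has the same convex hull.*

*Proof.* Let $B^*$ minimize $H_q$ subject to $XB^*=XB$. The optimality condition gives a subgradient $Z=X^T\Theta$ of $H_q$ at $B^*$. Thus $Z$ is feasible and $\langle Z,B^*\rangle=H_q(B^*)>0$.

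Write $B^*$ as a positive combination of atoms from the subfamily, with coefficient sum $H_q(B^*)$. All these atoms are active. Carathéodory's theorem for cones in $\mathbb R^{n\times r}$ gives a nonnegative combination $B'$ of at most $nr$ of them with $XB'=XB$. Its coefficient sum is $\langle Z,B'\rangle=\langle\Theta,XB\rangle=H_q(B^*)$. □

**Lemma A.2.** *Let $A/\sigma_k$ be active for a feasible $Z$, and denote the rows of $A$ and $Z$ by $a_j$ and $z_j$. Let $\mathcal V$ consist of the nonzero rows of $A$ and their negatives, and let $h(z)=\max_{v\in\mathcal V}v\cdot z$.*

1. *If $a_j\ne0$, then $h(z_j)\ge w_k$. If $a_j=0$, then $h(z_j)\le w_{k+1}$.*
2. *If $a_j\ne0$ and $z_j\ne0$, then $a_j$ is the unique maximizer of $v\cdot z_j$ over $\mathcal V$.*

*Proof.* Part 1 follows from feasibility by deleting row $j$, or by inserting a vector of $\mathcal V$ in row $j$. Replacing a nonzero row by another vector of $\mathcal V$ shows that $a_j$ is a maximizer.

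For uniqueness, let $v=a_j$ and

$$g=\sum_{i:\,a_i=v}z_i-\sum_{i:\,a_i=-v}z_i .$$

Replacing $\pm v$ throughout $A$ by $\pm u$, for any unit vector $u$, gives another atom. Hence $g=\|g\|v$.

Suppose that $v'\ne v$ is also a maximizer. Changing row $j$ to $v'$ gives another active atom, and changes $g$ by $-z_j$, or by $-2z_j$ if $v'=-v$. The new sum is also a multiple of $v$. Thus $z_j=h(z_j)v$, and $h(z_j)>0$ because $z_j\neq0$. But then $v'\cdot z_j<h(z_j)$, a contradiction. □

**Proof of Theorem III.2**

*Part 1.* Every atom has GrOWL norm $1$, so $G\le H_q$. Take $P$ as in Section III-D. Order the rows so that $b_j=\|\beta_j\|_P$ is nonincreasing, and put $c_k=b_k-b_{k+1}$, with $b_{p+1}=0$. When $c_k>0$, let $B^{(k)}$ have rows $\beta_j/b_j$ for $j\le k$ and zero rows otherwise. Then

$$B=\sum_kc_kB^{(k)},\qquad G_P(B)=\sum_kc_k\sigma_k . \tag{3}$$

The first $k$ rows of $B^{(k)}$ lie in $P$, so $B^{(k)}/\sigma_k$ is a convex combination of atoms. Hence $H_q\le G_P\le DG$. For $B=bu^T$, the same decomposition with Euclidean row lengths uses only one line and gives $H_q(B)\le G(B)$.

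*Part 2.* We verify (2). If $XB=0$, take $B'=0$. Otherwise take $Z$ and $B'$ from Lemma A.1.

Assume first that $w_1>\dots>w_p>w_{p+1}:=0$. For each atom $A/\sigma_k$ used in $B'$, choose $\tau\in(w_{k+1},w_k)$ and consider the hyperplanes

$$v\cdot z=\tau,\qquad (v-v')\cdot z=0\qquad(v,v'\in\mathcal V,\ v\ne v').$$

There are at most $2q$ of the first kind and $q^2$ of the second. Define $a(z)=0$ where $h(z)<\tau$. Where $h(z)>\tau$ and the maximizer in $\mathcal V$ is unique, let $a(z)$ be that maximizer.

The function $a$ is defined and constant on every open cell. By Lemma A.2, it equals $a_j$ on a neighborhood of $z_j$. Consequently $\#B'$ is at most the number of cells in the combined arrangement for all atoms used. This arrangement has at most $q(q+2)nr$ hyperplanes, which gives the bound.

General weights are limits of strictly decreasing positive weights. The ratios of the corresponding norms tend uniformly to $1$, so (2) passes to the limit.

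*Part 3.* Rescale so that $\sigma_j=\min(j,k)$. An atom of size $j\le k$ is an average of atoms of size $1$. An atom of size $j>k$ is the midpoint of two atoms of size $p$, obtained by filling its zero rows with $v$ and with $-v$ for some $v\in\mathcal V$. So in Lemma A.1 only the sizes $1$ and $p$ are needed.

We may assume $p\ge n$. By taking limits in (2), we may also assume that any $n$ columns of $X$ are independent. Then fewer than $n$ rows of $Z$ vanish. Set aside these voxels, and the at most $nr$ voxels that support atoms of size $1$.

For each remaining voxel, Lemma A.2 shows that its row in each atom of size $p$ is the unique maximizer over $\mathcal V$. So only hyperplanes of the second kind are needed, and

$$\#B'\le n+nr+2\sum_{i=0}^{r-1}\binom{q^2nr-1}{i}\le C(q,r)\,n^{r-1}. \qquad\square$$

When all $p$ weights are equal, $H_q$ is the group lasso and atoms of size $1$ suffice. Lemma A.1 then gives the known bound $\kappa_n\le nr+1$.

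**Proof of Theorem III.4**

Apply Carathéodory's theorem for cones to the vectors $(XB^{(k)},\sigma_k)\in\mathbb R^{nr+1}$ in (3). This gives a matrix with the same values of $XB$ and $G_P(B)$, for which at most $nr+1$ coefficients $c_k$ are nonzero. The $P$-norms $b'_j$ of its rows take at most $nr+1$ nonzero values.

We finish with the Shapley–Folkman argument. Choose a vertex $B'$ of the nonempty polytope

$$\{B':\ XB'=XB,\ \ \beta'_j\in b'_jP\text{ for all }j\}.$$

A row that is not a vertex of $b'_jP$ can move both ways along some line. If $nr+1$ rows could do so, a nonzero combination of these motions would preserve $XB'$, which is impossible at a vertex. Hence $\#B'\le2q(nr+1)+1+nr$. Also $G_P(B')\le G_P(B)$, so Lemma II.1 applies. □

## Appendix B: Lower bounds on the number of clusters

To prove Theorem III.3, suppose that along an infinite sequence of values of $p$ there are invariant norms with

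$$G\le N_p\le DG,\qquad \kappa_n(N_p)\le M .$$

It suffices to show that $M\ge(m+1)^d$, where $m=n-2r$. We may assume $m\ge1$, and we normalize $\sigma_p=1$. We pass to subsequences finitely many times without changing notation.

Let $U$ be the open unit ball of $\mathbb R^r$. Let $\mu$ be a probability measure on $U$ with a positive radial density, to be chosen in Lemma B.2. Partition $U$ into *pieces* $U_1,\dots,U_p$ of measure $1/p$ and diameter at most $\delta_p\to0$.

Such partitions exist. Cut $U$ by a fine cubical grid, and choose a rooted spanning tree of adjacent grid cells. Working from the leaves, let each cell pass to its parent a part of itself of measure less than $1/p$, so that what it keeps and receives has measure in $p^{-1}\mathbb Z$. This is possible for large $p$. Subdivide the resulting sets, and refine the grid slowly as $p$ grows.

Identify $B$ with the function equal to $\beta_j$ on $U_j$. Since $\sigma_k\ge k/p$,

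$$\int\|B\|\,d\mu\le G(B)\le N_p(B).$$

Put

$$\ell(B)=\int B(z)\cdot z\,d\mu(z),\qquad \rho_p=\max_{N_p(B)\le1}\ell(B).$$

The *deficit* $\rho_pN_p(B)-\ell(B)$ is nonnegative and subadditive. Call a sequence $B_p$ *tight* if $\#B_p$ and $N_p(B_p)$ are bounded and the deficit tends to zero. Finite sums of tight sequences are tight. Permuting the rows of a tight sequence can raise $\ell$ by at most $o(1)$.

Given bounded scalar functions $g_1,\dots,g_{n-r}$ and any $B$, there is $B'$ with

$$\#B'\le M,\quad N_p(B')\le N_p(B),\quad \ell(B')=\ell(B),\quad \int g_iB'\,d\mu=\int g_iB\,d\mu\ \text{ for all }i. \tag{4}$$

Indeed, append the $r$ coordinate functions to the list and apply Lemma II.1 with $X_{ij}=\int_{U_j}g_i\,d\mu$. This replacement preserves tightness.

**Lemma B.1 (Limits).** *Let $B_p$ be tight with $\#B_p\le M$. Along a subsequence, there are a maximum $\phi$ of at most $M$ affine functions and unions of pieces $E_p$ with $\mu(E_p)\to0$ such that*

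1. *$B_p\mathbf 1_{U\setminus E_p}\to\nabla\phi$ in $L^1(\mu)$;*
2. *$B_p\to\nabla\phi$ in $L^1(\mu)$ on every compact subset of $U$.*

*Proof.* We may assume that the number of clusters is constant and that the measure of each cluster converges. Let $E_p$ be the union of the clusters whose measure tends to zero. The values on the other clusters are bounded, so we may assume that they converge.

For each distinct limit $v$, let $C_{p,v}$ be the union of the corresponding clusters. We may assume that $\mathbf 1_{C_{p,v}}$ converges weak-star in $L^\infty(\mu)$ to some $\chi_v\ge0$. Then $\sum_v\chi_v=1$. Let $T_v$ be the support of the nonzero measure $\chi_v\mu$.

We claim that

$$\sum_{t=1}^Lv_t\cdot(y_{t+1}-y_t)\le0\qquad\text{whenever }y_t\in T_{v_t}\text{ and }y_{L+1}=y_1. \tag{5}$$

Suppose that the sum is positive, and take small balls around the points $y_t$. For some $\eta>0$ and all large $p$, at least $\eta p$ pieces of $C_{p,v_t}$ meet the $t$-th ball. Choose disjoint families of $\lfloor\eta p/L\rfloor$ such pieces, and move the rows of family $t$ to family $t+1$ cyclically. If the balls are small enough, this raises $\ell$ by an amount bounded away from zero, contradicting tightness.

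Rockafellar's theorem [20, Thm. 24.8] states that a set of pairs $(y,v)$ satisfying (5) lies in the graph of the subdifferential of a closed proper convex function $f$. Its conjugate $f^*$ is finite at each of our vectors $v$. Set

$$\phi(z)=\max_v\,\big(v\cdot z-f^*(v)\big).$$

Then $\phi\le f$, and the term indexed by $v$ equals $f$ on $T_v$. Thus $\chi_v$ vanishes almost everywhere outside the set where this term is maximal. Distinct terms tie only on a null set, so $\chi_v$ is the indicator of $\{\nabla\phi=v\}$. Indicators that converge weak-star to an indicator converge in $L^1$. This proves part 1.

If part 2 fails, there are $a<1$, $\eta>0$ and, for infinitely many $p$, a cluster $C_p\subset E_p$ with value $v_p$ such that

$$\|v_p\|\,\mu\big(C_p\cap\{\|z\|\le a\}\big)\ge\eta .$$

The cap $\{z\in U: v_p\cdot z>\|v_p\|(1+a)/2\}$ has a fixed positive measure. For large $p$, we can therefore exchange the rows on all pieces of $C_p$ that meet $\{\|z\|\le a\}$ with rows on pieces outside $E_p$ that meet the cap. The latter rows are bounded. So $\ell$ rises by at least

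$$\eta\Big(\frac{1-a}2-2\delta_p\Big)-O(\mu(E_p)),$$

again contradicting tightness. □

We say that $\phi$ has a *wall* $u\cdot z=\tau$, with $\|u\|=1$, if near some point $z_0\in U$ of this hyperplane

$$\phi(z)=\text{an affine function}+c\,(u\cdot z-\tau)_+,\qquad c>0. \tag{6}$$

A maximum of finitely many affine functions is affine on every open convex subset of $U$ that contains no such point.

Apply (4) to a maximizer in the definition of $\rho_p$. This gives a tight sequence $B_p$ with $\#B_p\le M$, $N_p(B_p)\le1$ and $\ell(B_p)=\rho_p$. From now on, $B_p$ denotes this sequence, and $\phi$ and $E_p$ are given by Lemma B.1.

**Lemma B.2 (Walls).** *If $D<D_2$, then $\mu$ can be chosen so that $\phi$ must have a wall. If $D<D_1$, it can be chosen so that $\phi$ must have a wall with $\tau\ne0$.*

*Proof.* Given $s\in(0,1)$ and a small $\eta>0$, choose $\mu$ with

$$\mu\{1-\eta<\|z\|<1\}=s,\qquad \bar\mu:=\int\|z\|\,d\mu\le s+\eta .$$

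This is done by putting almost all the remaining mass near the origin.

Take $\lceil sp\rceil$ pieces that meet the outer shell. On each, place the unit vector in the direction of one of its points in the shell, and put zero elsewhere. This matrix has $N_p$-norm at most $D\sigma_{\lceil sp\rceil}$, and its value of $\ell$ is at least $s(1-\eta-\delta_p)$. Hence

$$\liminf\rho_p\ge\frac{(1-\eta)s}{D\,\Phi(s)} . \tag{7}$$

Now suppose that all walls of $\phi$ contain the origin. Put $\gamma=0$ if there are no walls, and $\gamma=\bar\mu$ otherwise. In the first case $\nabla\phi$ is constant on $U$. In the second it depends almost everywhere only on $z/\|z\|$, which is independent of $\|z\|$ under $\mu$. In both cases,

$$\int\nabla\phi\cdot z\,d\mu\le\gamma\int\|\nabla\phi\|\,d\mu .$$

Let $\zeta_j=1$ for pieces in $E_p$ and $\zeta_j=\gamma$ for the others. By part 1 of Lemma B.1, rearrangement and summation by parts, the rows $\beta_j$ of $B_p$ satisfy

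$$\rho_p\le\frac1p\sum_j\zeta_j\|\beta_j\|+o(1)\le G(B_p)\,\max_k\frac{\zeta_{[1]}+\dots+\zeta_{[k]}}{p\,\sigma_k}+o(1).$$

Fix $t\in(0,1)$. For $k\le\lceil tp\rceil$, the ratio is at most $k/(p\sigma_k)\le t/\Phi(t)+o(1)$. For larger $k$ it is at most $\gamma+\mu(E_p)/t$, since $p\sigma_k\ge k$. Using $G(B_p)\le1$ and letting $t\downarrow0$, we obtain

$$\limsup\rho_p\le\max(1/\Lambda,\gamma). \tag{8}$$

If $D<D_2=\Lambda$, choose $s$ near $1$ and $\eta$ small. The right side of (7) then exceeds $1/\Lambda$, which rules out $\gamma=0$.

If $D<D_1$, choose $s\in(0,1)$ with $s\ge1/\Lambda$ and $D\Phi(s)<1$. For finite $\Lambda$, take $s=1/\Lambda$, which is less than $1$ because $D_1>1$. For infinite $\Lambda$, any sufficiently small $s$ works. For small $\eta$, the right side of (7) exceeds $s+\eta\ge\max(1/\Lambda,\bar\mu)$. This contradicts (8). □

**Lemma B.3 (Rotations).** *For each orthogonal $Q$, there is a tight sequence that converges to the gradient of $\phi^Q(z)=\phi(Q^Tz)$, in $L^1(\mu)$ on compact subsets of $U$.*

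*Proof.* The matrix with entries $p\,\mu(QU_j\cap U_k)$ is doubly stochastic. By Birkhoff's theorem, there is a permutation $\pi$ with $QU_j\cap U_{\pi(j)}\ne\emptyset$ for all $j$. Define $B_p^Q$ by placing $Q\beta_j$ in row $\pi(j)$. This preserves the norm and the number of clusters, and changes $\ell$ by at most $2\delta_p\int\|B_p\|\,d\mu$. So $B_p^Q$ is tight.

The gradient $\nabla\phi$ is bounded, and is locally constant off finitely many hyperplanes. If $U_j$ is farther than $2\delta_p$ from these hyperplanes, then

$$\int_{U_{\pi(j)}}\|B_p^Q-\nabla\phi^Q\|\,d\mu=\int_{U_j}\|B_p-\nabla\phi\|\,d\mu .$$

For each of the remaining $o(p)$ pieces, the two integrals differ by $O(1/p)$. Finally, if $U_{\pi(j)}$ meets $\{\|z\|\le a\}$, then $U_j\subset\{\|z\|\le a+2\delta_p\}$. Summing over such $j$ and using part 2 of Lemma B.1 proves the convergence. □

**Proof of Theorem III.3**

Take a wall (6) from Lemma B.2, with $\tau\ne0$ if $d=r$. Since $r\ge2$, we can move $z_0$ slightly within the wall so that $b:=\|z_0-\tau u\|>0$.

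*Step 1: a grid of walls.* The images of $u$ under the orthogonal maps fixing $z_0$ span $z_0^\perp$ if $\tau=0$, and span $\mathbb R^r$ otherwise. Choose such maps $Q_1,\dots,Q_d$ so that the vectors $u_i=Q_iu$ are independent.

The unit vector $u'_i=(z_0-\tau u_i)/b$ is orthogonal to $u_i$. Let $R_i(\theta)$ be the plane rotation taking $u_i$ to $u_i\cos\theta+u'_i\sin\theta$. For $1\le i\le d$ and $1\le k\le m$, set

$$Q_{ik}=R_i(k\theta)Q_i,\qquad u_{ik}=Q_{ik}u,\qquad \mathcal H_{ik}=\{z:u_{ik}\cdot z=\tau\}.$$

Uniformly for bounded $y$,

$$u_{ik}\cdot(z_0+\theta y)-\tau=\theta\,(u_i\cdot y+kb)+O(\theta^2). \tag{9}$$

The hyperplanes $u_i\cdot y=-kb$ form a grid with $(m+1)^d$ open cells. Let $V_0$ be an open ball containing a point of each cell, and put $V=z_0+\theta V_0$. By (6) and (9), we can fix $\theta>0$ so small that the following hold.

- The closure of $V$ lies in $U$. Every $\mathcal H_{ik}$ meets $V$, and together they cut $V$ into at least $(m+1)^d$ cells.
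- Hyperplanes with the same index $i$ do not meet in $V$, and hyperplanes with distinct indices $i$ have independent normals.
- On $V$, the function $F=\sum_{i,k}\phi^{Q_{ik}}$ equals an affine function plus $c\sum_{i,k}(u_{ik}\cdot z-\tau)_+$.

By Lemma B.3, some tight sequence converges to $\nabla F$ in $L^1$ on $V$.

*Step 2: the items.* For each cell $C$ of $V$, let $\bar z_C$ be its barycenter under $\mu$. Define $\xi(z)=z-\bar z_C$ on $C$, and $\xi=0$ elsewhere.

For each $(i,k)$, choose two cells $C_{ik}^\pm$ that are adjacent across $\mathcal H_{ik}$, with $u_{ik}\cdot z>\tau$ on $C_{ik}^+$. Put

$$g_k=\sum_{i=1}^d\left(\frac{\mathbf 1_{C_{ik}^+}}{\mu(C_{ik}^+)}-\frac{\mathbf 1_{C_{ik}^-}}{\mu(C_{ik}^-)}\right),\qquad k=1,\dots,m.$$

These functions and the $r$ coordinates of $\xi$ are $n-r$ bounded functions that vanish outside $V$. Use them to apply (4) to the tight sequence of Step 1, and then apply Lemma B.1. We obtain a maximum $\psi$ of at most $M$ affine functions with

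$$\int\xi\cdot\nabla\psi\,d\mu=\int\xi\cdot\nabla F\,d\mu=0, \tag{10}$$

$$\int g_k\nabla\psi\,d\mu=\int g_k\nabla F\,d\mu=c\sum_iu_{ik}. \tag{11}$$

*Step 3: $\psi$ is affine on each cell.* The contribution of a cell $C$ to the left side of (10) is

$$\frac1{2\mu(C)}\iint_{C\times C}\big(\nabla\psi(z)-\nabla\psi(z')\big)\cdot(z-z')\,d\mu(z)\,d\mu(z').$$

By convexity the integrand is nonnegative. It is positive when $z$ and $z'$ lie in the interiors of different affine regions of $\psi$. Hence (10) forces $\psi$ to be affine on every cell.

*Step 4: every wall is present.* Since $\psi$ is continuous, the jump of $\nabla\psi$ across a facet contained in $\mathcal H_{ik}$ is a multiple of $u_{ik}$.

Consider two adjacent facets in $\mathcal H_{ik}\cap V$. By Step 1, a generic point of their common boundary lies on exactly two of the hyperplanes. The four jumps around this point sum to zero, and the two normals are independent. So the two facets carry the same multiple. Since $\mathcal H_{ik}\cap V$ is convex, all its facets carry a single multiple $c_{ik}$. Therefore, for some vector $v$,

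$$\nabla\psi(z)=v+\sum_{i,k}c_{ik}\,u_{ik}\,\mathbf 1\{u_{ik}\cdot z>\tau\}\qquad\text{on the cells of }V.$$

Equation (11) now reads $\sum_ic_{ik}u_{ik}=c\sum_iu_{ik}$. By independence, $c_{ik}=c$ for all $i$ and $k$. If $z$ and $z'$ lie in different cells, then

$$\big(\nabla\psi(z)-\nabla\psi(z')\big)\cdot(z-z')=c\sum|u_{ik}\cdot(z-z')|>0,$$

where the sum runs over the hyperplanes that separate them. Thus $\nabla\psi$ takes a different value on each cell, and $M\ge(m+1)^d$. □

## Appendix C: Sharpness of the thresholds

**Proof of Theorem III.1**

The first two lower bounds are Theorem III.3. For the third, apply Lemma II.1 with $X=[I_n\ \,0]$ and a matrix whose first $n$ rows are distinct. This gives $\kappa_n(N)\ge n$ for every norm.

For the upper bounds, normalize $\sigma_p=1$. By summation by parts, inequalities between all partial sums of two weight vectors imply the same inequality between their GrOWL norms.

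If $D<D_1$, use parts 1 and 2 of Theorem III.2.

If $D>D_1$, let $k=\lfloor1/w_1\rfloor$, so that $1\le k\le p$. Let $G'$ be the GrOWL norm with $k$ weights equal to $1/k$ and the rest zero. Since

$$\sigma_j\le\min(j/k,1)\le\sigma_j/\sigma_k\qquad\text{for all }j,$$

we have $G\le G'\le G/\sigma_k$.

If $\Lambda$ is finite, put $k'=\lceil p/\Lambda\rceil$. Then $k/k'\to1$, and $\sigma_k\ge\min(1,k/k')\,\sigma_{k'}\to\Phi(1/\Lambda)$. If $\Lambda$ is infinite, then $\sigma_k\ge w_1\to\Phi(0)$. In both cases, $\limsup1/\sigma_k\le D_1$.

Choose $D'>1$ with $D'D_1<D$, and apply parts 1 and 3 of Theorem III.2 to $G'$ and $D'$. For large $p$, the resulting invariant norm lies between $G$ and $DG$ and has $\kappa_n\le Cn^{r-1}$.

If $D>D_2$, take the group lasso $N(B)=w_1\sum_j\|\beta_j\|$. Since $\sigma_j\le jw_1\le pw_1\sigma_j$ and $pw_1\to D_2$, it lies between $G$ and $DG$ for large $p$. By Appendix A, $\kappa_n(N)\le nr+1$. □

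## References

[1] U. Oswal, C. Cox, M. A. Lambon Ralph, T. Rogers, and R. Nowak, "Brain networks and representational similarity analysis via sparse multitask regression." See also "Representational similarity learning with application to brain networks," *Proc. ICML*, pp. 1041–1049, 2016.

[2] H. Bondell and B. Reich, "Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR," *Biometrics*, vol. 64, pp. 115–123, 2008.

[3] M. Figueiredo and R. Nowak, "Sparse estimation with strongly correlated variables using ordered weighted $\ell_1$ regularization," arXiv:1409.4005, 2014.

[4] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. Candès, "SLOPE – adaptive variable selection via convex optimization," *Ann. Appl. Stat.*, vol. 9, 2015.

[5] P. Kremer, D. Brzyski, M. Bogdan, and S. Paterlini, "Sparse index clones via the sorted $\ell_1$-norm," *Quantitative Finance*, vol. 22, 2022.

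[6] U. Schneider and P. Tardivel, "The geometry of uniqueness, sparsity and clustering in penalized estimation," *J. Mach. Learn. Res.*, vol. 23, 2022.

[7] J. Shenouda, R. Parhi, K. Lee, and R. Nowak, "Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression," *J. Mach. Learn. Res.*, vol. 25, 2024.

[8] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, "On representer theorems and convex regularization," *SIAM J. Optim.*, vol. 29, 2019.

[9] K. Bredies, J. A. Iglesias, and D. Walter, "On extremal points for some vectorial total variation seminorms," arXiv:2404.12831, 2024.

[10] Y. She, J. Shen, and C. Zhang, "Supervised multivariate learning with simultaneous feature auto-grouping and dimension reduction," arXiv:2112.09746, 2021.

[11] D. Zhang, H. Wang, M. Figueiredo, and L. Balzano, "Learning to share: Simultaneous parameter tying and sparsification in deep learning," *Proc. ICLR*, 2018.

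[12] V. Kaibel, K. Pashkovich, and D. O. Theis, "Symmetry matters for sizes of extended formulations," *SIAM J. Discrete Math.*, vol. 26, 2012.

[13] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[14] X. Zeng and M. Figueiredo, "The ordered weighted $\ell_1$ norm: Atomic formulation, projections, and algorithms," arXiv:1409.4271, 2014.

[15] F. Bach, "Convex relaxations of structured matrix factorizations," arXiv:1309.3117, 2013.

[16] L. Rüschendorf, "Law invariant convex risk measures for portfolio vectors," *Statistics & Decisions*, vol. 24, 2006.

[17] I. Ekeland, A. Galichon, and M. Henry, "Comonotonic measures of multivariate risks," *Mathematical Finance*, vol. 22, 2012.

[18] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[19] T. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electronic Computers*, vol. 14, 1965.

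[20] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
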